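\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\begin{document}

\title{A Short Proof of Local Quadratic Convergence for Differential Dynamic Programming under Uniform Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Boutselis, Pan, De La Torre and Theodorou apply Differential Dynamic Programming (DDP) to generalized Polynomial Chaos (gPC) models of uncertain systems. Their main theorem is that the resulting algorithm, gPC-DDP, approaches its stationary limit at a quadratic rate. We give a short, self-contained proof for arbitrary dimensions and general running and terminal costs. The hypotheses are that the data are three times differentiable, the trajectories stay in a compact convex set, and the matrices $Q_{uu}$ are positive definite uniformly over the iterations. The original proof also uses this uniformity, and the theorem is false without it.

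The proof rests on one telescoping identity. With the feedback gains frozen, the cost is a quadratic function of the feedforward terms, centered at the DDP step, plus a sum of Taylor remainders. Differentiating the identity at the solution gives the rate. Evaluating it at the DDP step shows that the line search eventually accepts the full step. Under the same hypotheses and an Armijo line search, it also shows that the iterates converge.
\end{abstract}

\section*{Nomenclature}
\begin{IEEEdescription}[\IEEEusemathlabelsep\IEEEsetlabelwidth{$L_k$, $F$, $J$}]
\item[$x_k$, $u_k$] State (vector of gPC coefficients) and control at stage $k$
\item[$z_k$] The pair $(x_k,u_k)$ for $k<N$, and $x_N$ for $k=N$
\item[$U$] Control sequence $(u_0,\dots,u_{N-1})$
\item[$f_k$] One-step dynamics
\item[$L_k$, $F$, $J$] Running, terminal and total cost
\item[$Q_k$, $V_k$] Quadratic models built by the backward pass
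\item[$\ell_k$, $\Sigma_k$] Feedforward term and feedback gain
\item[$H$] Block diagonal matrix with blocks $Q_{uu}^k$
\item[$\|v\|_A^2$] The quadratic form $v^\top Av$
\end{IEEEdescription}

\section{Introduction}
A robot whose physical parameters are uncertain needs motion plans that account for the spread of its possible trajectories. Boutselis, Pan, De La Torre and Theodorou \cite{source} compute such plans by expanding the state in generalized Polynomial Chaos (gPC) and optimizing the evolution of the coefficients with Differential Dynamic Programming (DDP) \cite{jm}. The expansion makes each iteration expensive, so the number of iterations matters. The main theorem of their paper \cite[Theorem IV.2]{source} states that, for smooth data and positive definite $Q_{uu}$, convergence is locally quadratic. Results of this kind have been proved in two ways.

One approach compares DDP with Newton's method for the cost as a function of the controls. It goes back to Murray and Yakowitz \cite{my} and Pantoja \cite{pantoja}, and Di and Lamperski \cite{dl} extended it to dynamic games. For nonlinear dynamics the two methods differ. One must therefore derive a stagewise form of Newton's method, compare the two backward passes, and then compare the two forward passes.

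The other approach follows the error from stage to stage. Shoemaker and Liao \cite{sl} argued from the principle of optimality. The proof in \cite[Appendix B]{source} expands the optimality conditions of a two-stage problem and then uses induction on the horizon. The shortest earlier argument known to us is that of Pavlov, Shames and Manzie \cite{psm}, for an interior-point version of DDP. It starts from an expansion of $Q_u^k$ in the variables of stage $k$ alone. However, $Q_u^k$ depends on every later stage through the value gradient, so this expansion needs more than Taylor's theorem. Xu, Gould and Shames \cite{xgs} prove the corresponding expansion by a backward induction on costates, for a constrained variant with modified Hessians. Both papers finish with a forward induction on the error. Both analyze the full step without proving that the line search accepts it, and the proof of that fact is also omitted in \cite{source}.

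In this work we change variables instead. We freeze the feedback gains and regard the cost as a function of the feedforward terms. Summing the definition of the backward pass along a trajectory writes this function as an explicit quadratic plus Taylor remainders. The rate then follows by differentiating once.

The ingredients have precedents. The summation is the completion-of-squares argument of linear-quadratic control. Related exact formulas for cost differences appear in Mayne's treatment of DDP \cite{mayne} and in the performance difference lemma of Kakade and Langford \cite{kl}. Applying Newton's method to a cost composed with a feedback rollout is the idea of Hauser's projection operator method \cite{hauser}. Closest to our viewpoint, \cite[Theorem 1 and Corollary 1]{xgs} identifies the derivatives computed by DDP with those of a closed-loop cost-to-go, and uses this to motivate a step acceptance test.

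Our contribution is to obtain the rate directly from such an identity, under the smoothness, compactness and uniform definiteness conditions of Assumption \ref{ass}. The proof uses no costates, no second algorithm and no outside convergence theorem. Induction over the stages serves only to show that coefficients and first derivatives are bounded, and no second-order error is propagated. Acceptance of the full step takes one further line.

Section \ref{secprel} describes the problem and the algorithm, and Section \ref{secconv} contains the proof. Section \ref{secex} gives two examples concerning the hypotheses. Sections \ref{secdisc} and \ref{secconc} discuss the scope of the result and conclude. The appendix treats convergence from an arbitrary initial guess, which the proof of the rate does not use.

\section{Problem formulation and preliminaries}\label{secprel}

\subsection{Problem statement}
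After gPC expansion and time discretization, the problem solved in \cite{source} is deterministic. It is to minimize over $U\in\mathbb{R}^{mN}$ the cost
\begin{equation}\label{prob}
J(U)=\sum_{k=0}^{N-1}L_k(z_k)+F(x_N),\qquad x_{k+1}=f_k(z_k),
\end{equation}
where $x_0\in\mathbb{R}^n$ is fixed. The map $f_k$ may be an Euler step or a step of a variational integrator. Its origin plays no role below. We call $(z_0,\dots,z_N)$ the trajectory of $U$, and we call $U$ stationary if $\nabla J(U)=0$.

\subsection{The gPC-DDP iteration}\label{secalg}
Let $\bar U$ be the current iterate, with trajectory $(\bar z_k)$. Write $T_kg$ for the second-order Taylor polynomial of a function $g$ at $\bar z_k$.

\textbf{Backward pass.} Set $q_N=F$ and $V_N=Q_N=T_Nq_N$. For $k=N-1,\dots,0$, set
\begin{equation}\label{back}
\begin{gathered}
q_k=L_k+V_{k+1}\circ f_k,\qquad Q_k=T_kq_k,\\
V_k(x)=\min_uQ_k(x,u).
\end{gathered}
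\end{equation}
This compact form of the recursion also appears in \cite{dl}. By the chain rule,
\begin{align*}
\nabla Q_k&=\nabla L_k+Df_k^\top\nabla V_{k+1},\\
\nabla^2Q_k&=\nabla^2L_k+Df_k^\top\nabla^2V_{k+1}Df_k+\textstyle\sum_i[\nabla V_{k+1}]_i\nabla^2[f_k]_i
\end{align*}
on the nominal trajectory. These are the formulas of \cite[Section IV-B]{source}. The constant term of $V_k$ has no effect on the iterates.

Let $Q_u^k$, $Q_{ux}^k$, $Q_{uu}^k$ denote the partial derivatives of $Q_k$ at $\bar z_k$, with $Q_{uu}^k$ positive definite, and put
\[
\ell_k=-(Q_{uu}^k)^{-1}Q_u^k,\qquad \Sigma_k=-(Q_{uu}^k)^{-1}Q_{ux}^k.
\]
Completing the square in $u$ shows that $V_k$ is a quadratic polynomial and that
\begin{equation}\label{square}
Q_k(x,u)=V_k(x)+\tfrac12\|u-\bar u_k-\Sigma_k(x-\bar x_k)-\ell_k\|^2_{Q_{uu}^k}.
\end{equation}
We write $\ell=(\ell_0,\dots,\ell_{N-1})$ and $H=\mathrm{diag}(Q_{uu}^0,\dots,Q_{uu}^{N-1})$.

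\textbf{Forward pass.} For $w=(w_0,\dots,w_{N-1})\in\mathbb{R}^{mN}$, consider the rollout from $x_0$ given by
\begin{equation}\label{roll}
u_k=\bar u_k+w_k+\Sigma_k(x_k-\bar x_k),\qquad x_{k+1}=f_k(x_k,u_k).
\end{equation}
Denote its controls by $U(w)$ and its trajectory by $(z_k(w))$. Thus $U(0)=\bar U$ and $z_k(0)=\bar z_k$.

\textbf{Line search.} Fix $\beta\in(0,1)$ and $\sigma\in[0,\frac12)$. The next iterate is $U(\gamma\ell)$, where $\gamma$ is the first of $1,\beta,\beta^2,\dots$ for which the rollout is defined and
\begin{equation}\label{test}
J(U(\gamma\ell))<J(\bar U)-\sigma\gamma\|\ell\|_H^2.
\end{equation}
The case $\sigma=0$ is the test of \cite{source}, and $\sigma>0$ is the Armijo test. If $\ell=0$, the next iterate is $U(\ell)=\bar U$, which we count as a step with $\gamma=1$. We denote the iterates by $U^{(0)},U^{(1)},\dots$

\section{Convergence analysis}\label{secconv}

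\begin{ass}\label{ass}
There are a compact convex set $\mathcal R\subset\mathbb{R}^{n+m}$ and a number $\mu>0$ such that: i) $f_k$, $L_k$ and $F$ are three times differentiable on a neighborhood of $\mathcal R$; ii) the trajectory of every iterate lies in $\mathcal R$; iii) $Q_{uu}^k\succeq\mu I$ at every stage and iteration.
\end{ass}

At stage $N$, the set $\mathcal R$ is understood to be replaced by its projection onto the state space. The third derivatives need not be continuous.

\begin{remark}
This is \cite[Assumption IV.1]{source}, with differentiability on $\mathcal R$ understood in the usual sense and with the uniformity in iii) made explicit. The proof in \cite{source} relies on such uniformity when it takes $\max\|Q_{uu}^{-1}\|$ to be finite, and Section \ref{exa} shows that it cannot be dropped. For a convergent sequence of iterates, it suffices that each $Q_{uu}^k$ be positive definite at every iterate and at the limit, since the backward pass is then continuous at the limit.
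\end{remark}

\subsection{The cost as a function of the feedforward terms}

\begin{lemma}\label{lemid}
Whenever the rollout \eqref{roll} is defined,
\begin{equation}\label{id}
J(U(w))=J(\bar U)+\tfrac12\|w-\ell\|_H^2-\tfrac12\|\ell\|_H^2+E(w),
\end{equation}
where $E(w)=\sum_{k=0}^Ne_k(z_k(w))$ and $e_k=q_k-Q_k$.
\end{lemma}
\begin{proof}
Along the rollout, \eqref{back}, \eqref{square} and \eqref{roll} give
\begin{align*}
L_k(z_k)+V_{k+1}(x_{k+1})&=V_k(x_k)+\tfrac12\|w_k-\ell_k\|^2_{Q_{uu}^k}+e_k(z_k),\\
F(x_N)&=V_N(x_N)+e_N(z_N).
\end{align*}
On summing, $V_1,\dots,V_N$ cancel and leave
\[
J(U(w))=V_0(x_0)+\tfrac12\|w-\ell\|_H^2+E(w).
\]
Subtract the case $w=0$, in which $E(0)=0$.
\end{proof}

The next lemma records that the usual Taylor estimates hold uniformly over the iterations. From here on, the constants in $O(\cdot)$ depend neither on the iteration nor on $w$.

\begin{lemma}\label{lembd}
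Let Assumption \ref{ass} hold. Fix any $U^*$ whose trajectory $(z_k^*)$ lies in $\mathcal R$, and for an iterate $\bar U$ put $\varepsilon=\|\bar U-U^*\|$. There is $\rho>0$, independent of the iteration, such that:
\begin{enumerate}
\item[a)] $\ell$, $\Sigma_k$ and $H$ are $O(1)$, and $\bar z_k-z_k^*=O(\varepsilon)$;
\item[b)] for $\|w\|<\rho$, the rollout is defined and $Dz_k(w)=O(1)$;
\item[c)] for $\|w\|<\rho$,
\begin{align*}
\nabla E(w)&=O\big((\varepsilon+\|w\|)\,\|w\|\big),\\
E(w)&=O\big((\varepsilon+\|w\|)\,\|w\|^2\big).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R'$ be a closed $\delta$-neighborhood of $\mathcal R$ contained in the open set where the data are three times differentiable. The data and their first two derivatives are continuous, hence bounded, on $\mathcal R'$.

a) The coefficients of $V_N$ are $O(1)$. Suppose the same holds for $V_{k+1}$. Then $q_k$ is a linear combination, with $O(1)$ coefficients, of finitely many \emph{fixed} functions: $1$, $L_k$, the components of $f_k$, and their products in pairs. So the coefficients of $Q_k$ are $O(1)$. By iii), so are $\ell_k$, $\Sigma_k$ and the coefficients of $V_k$, which completes the induction. The last claim holds because each $f_k$ is Lipschitz on $\mathcal R$.

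b) The map $z_k(\cdot)$ is built by composing finitely many of the maps in \eqref{roll}. Each has derivative $O(1)$ as long as the preceding stages lie in $\mathcal R'$. Since $z_k(0)=\bar z_k\in\mathcal R$, shrinking $\rho$ once per stage keeps $z_k(w)$ within $\delta$ of $\bar z_k$, and the chain rule gives the bound.

c) The Hessian of each fixed function in a), and of $F$ when $k=N$, is bounded on $\mathcal R'$ and differentiable at $z_k^*$. Hence
\[
\nabla^2q_k(y)-\nabla^2q_k(z_k^*)=O(\|y-z_k^*\|),\qquad y\in\mathcal R'.
\]
The segment from $\bar z_k$ to $z_k(w)$ has length $O(\|w\|)$, so on it
\[
\nabla^2e_k(y)=\nabla^2q_k(y)-\nabla^2q_k(\bar z_k)=O(\varepsilon+\|w\|).
\]
As $\nabla e_k(\bar z_k)=0$, it follows that $\nabla e_k(z_k(w))=O((\varepsilon+\|w\|)\|w\|)$. The chain rule and b) give the bound on $\nabla E$. Integrating from $E(0)=0$ gives the bound on $E$.
\end{proof}

\subsection{Convergence theorems}
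We first state when the iterates have a stationary limit. Global convergence results for DDP go back at least to \cite{ls}; see \cite{xs} for a recent one with constraints.

\begin{theorem}\label{thglob}
Let Assumption \ref{ass} hold. If $\sigma>0$, the iterates converge to a stationary point. If $\sigma=0$ and the iterates converge, their limit is stationary.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The next theorem contains \cite[Theorem IV.2]{source}, which is the case where $\sigma=0$ and $U^*$ is the limit of the iterates. Its proof uses only the two lemmas above and the fact that $\gamma=1$ is tried first.

\begin{theorem}\label{thrate}
Let Assumption \ref{ass} hold, let $\sigma\in[0,\frac12)$, and let $U^*$ be a stationary point that is a limit point of the iterates. Then $U^{(l)}\to U^*$. Moreover, there is $c>0$ such that, for all large $l$, the step $\gamma=1$ is accepted and
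\[
\|U^{(l)}-U^*\|\le c\,\|U^{(l-1)}-U^*\|^2.
\]
\end{theorem}
\begin{proof}
The trajectory of $U^*$ lies in the closed set $\mathcal R$, so Lemma \ref{lembd} applies. Let $\bar U$ be an iterate with $\varepsilon=\|\bar U-U^*\|$ small, and define
\[
w_k^*=u_k^*-\bar u_k-\Sigma_k(x_k^*-\bar x_k).
\]
Then $w^*=O(\varepsilon)$, and $U(w^*)=U^*$ by \eqref{roll}. Since $\nabla J(U^*)=0$, differentiating \eqref{id} at $w^*$ gives
\[
H(\ell-w^*)=\nabla E(w^*)=O(\varepsilon^2).
\]
As $H\succeq\mu I$, we get $\ell-w^*=O(\varepsilon^2)$, and so $\ell=O(\varepsilon)$. Both $\ell$ and $w^*$ therefore lie in the ball of Lemma \ref{lembd} b), where $U(\cdot)$ is Lipschitz. Thus, for a constant $c>0$,
\begin{equation}\label{rate}
\|U(\ell)-U^*\|=\|U(\ell)-U(w^*)\|\le c\,\varepsilon^2.
\end{equation}
Next, evaluating \eqref{id} at $w=\ell$ gives
\[
J(U(\ell))-J(\bar U)=-\tfrac12\|\ell\|_H^2+E(\ell)=\big(-\tfrac12+O(\varepsilon)\big)\|\ell\|_H^2.
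\]
Since $\sigma<\frac12$, for small $\varepsilon$ either $\ell=0$ or $\gamma=1$ passes \eqref{test}. In both cases the next iterate is $U(\ell)$.

Choose $\varepsilon_0\in(0,1/(2c)]$ so that all of this holds for $\varepsilon\le\varepsilon_0$. Some iterate lies within $\varepsilon_0$ of $U^*$. From then on, \eqref{rate} applies at every iteration and at least halves the error.
\end{proof}

\begin{remark}
Each $e_k$ vanishes at $\bar z_k$ together with its first two derivatives, so $\nabla E(0)=0$ and $\nabla^2E(0)=0$. By \eqref{id}, the function $w\mapsto J(U(w))$ has gradient $(Q_u^k)_k$ and Hessian $H$ at the origin. Hence $\ell$ is exactly the Newton step for this function, although DDP is not Newton's method for $J$ itself.
\end{remark}

\section{Examples}\label{secex}
In both examples $N=n=m=1$, $x_0=0$, $f_0=0$, $F=0$, $L_0(x,u)=h(u)$ and $\sigma=0$. Then $J=h$, $Q_{uu}^0=h''(\bar u)$, and the full step is $u\mapsto u-h'(u)/h''(u)$.

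\subsection{Example: definiteness must be uniform}\label{exa}
Take $h(u)=u^4$ and $u^{(0)}=1$. Every full step lowers the cost, and $u^{(l)}=(2/3)^l$. We have $Q_{uu}^0>0$ at every iterate, yet the convergence to the stationary point $0$ is only linear. So Theorem \ref{thrate} fails if iii) is weakened to positive definiteness at each iterate separately.

\subsection{Example: plain decrease does not force convergence}
Take $h$ smooth and even, with $h''>0$ and $h'(u)=(3u+1)^{2/3}$ for $u\ge1$. To construct it, extend $h''$ from $[1,\infty)$ to a smooth, positive, even function with $\int_0^1h''=4^{2/3}$. The full step sends $u\ge1$ to $-(u+1)/2$, and acts symmetrically on $u\le-1$. From $u^{(0)}=2$, every full step lowers the cost, and
\[
u^{(l)}=(-1)^l(1+2^{-l}).
\]
Assumption \ref{ass} holds, but the limit points $\pm1$ are not stationary. Thus the global statement \cite[Theorem IV.1]{source} needs a stronger acceptance test, such as $\sigma>0$. For $\sigma=0$, the existence of the stationary limit named in \cite[Theorem IV.2]{source} has to be read as a hypothesis.

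\section{Discussion}\label{secdisc}
The constant $c$ depends on the data, on $\mu$, on $U^*$ and on the horizon, and we have not tried to optimize it. The proof needs $Q_k$ to be the exact second-order Taylor polynomial of $q_k$. It therefore does not cover variants that drop the second derivatives of the dynamics or keep a fixed shift $Q_{uu}^k+\theta I$. If a shift is used in only finitely many iterations, the theorems apply to the remaining ones, provided these satisfy Assumption \ref{ass}. We do not treat the state and control constraints of \cite{psm,xgs}. As in \cite{source}, the result concerns the discrete problem \eqref{prob}, and says nothing about the error caused by truncating the gPC expansion.

\section{Conclusion}\label{secconc}
For three times differentiable data, trajectories in a compact convex set and uniformly positive definite $Q_{uu}$, the quadratic rate of gPC-DDP follows from the identity \eqref{id}. Its derivative at the solution bounds the error of the full step, and its value at that step shows that the line search accepts it.

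\appendices
\section{Convergence to a stationary point}
We prove Theorem \ref{thglob}. Apply Lemma \ref{lembd} with $U^{(0)}$ as the fixed control sequence. Since $\varepsilon$ is bounded, $E(w)=O(\|w\|^2)$ for $\|w\|<\rho$. Since $\ell=O(1)$, identity \eqref{id} gives, for all $\gamma$ below a fixed threshold,
\[
J(U(\gamma\ell))-J(\bar U)=\big(-\gamma+\tfrac12\gamma^2\big)\|\ell\|_H^2+O(\gamma^2\|\ell\|^2).
\]
The first term on the right is the cost reduction stated in \cite[Theorem IV.1]{source}. Because $H\succeq\mu I$, there is $\gamma_0\in(0,1]$, independent of the iteration, such that every $\gamma\le\gamma_0$ passes \eqref{test} when $\ell\ne0$. The line search therefore terminates with $\gamma\ge\beta\gamma_0$.

We claim that $\ell\to0$. If $\sigma>0$, each iteration lowers $J$ by at least $\sigma\beta\gamma_0\mu\|\ell\|^2$, and $J$ is bounded on the iterates by ii), so the claim follows. If instead the iterates are known to converge, let $(x_k,u_k)$ be the trajectory of the iterate following $\bar U$. Then
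\[
\gamma\ell_k=u_k-\bar u_k-\Sigma_k(x_k-\bar x_k)\to0,
\]
and the claim follows from $\gamma\ge\beta\gamma_0$.

By \eqref{id}, the gradient of $w\mapsto J(U(w))$ at $0$ is $-H\ell$. Near $\bar U$, the map $U(\cdot)$ has the inverse
\[
U\mapsto\big(u_k-\bar u_k-\Sigma_k(x_k-\bar x_k)\big)_{k<N},
\]
where the $x_k$ are the states generated by $U$. The derivative of this inverse at $\bar U$ is $O(1)$, because $\Sigma_k$ and $Df_k$ are. By the chain rule, $\nabla J(\bar U)=O(\|\ell\|)\to0$. The iterates are bounded, so they have a limit point, and it is stationary by continuity of $\nabla J$. By Theorem \ref{thrate}, the whole sequence converges to it. \hfill$\square$

\end{document}
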